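# The Number of Forward Sweeps Needed for an Adjoint View of a Time-Stepping Jacobian Under Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of viewing the Jacobian of a linear simulation with $T$ time steps and $n$ state variables. An algorithm visits the steps in an order fixed in advance, may do any computation with the matrices of the current step, and carries $S$ bits between visits. First, we show that for dense orthogonal steps, $v<T$ forward sweeps can leave a relative mean-square error of at least $1-9v^3S/n^2$ in an adjoint product, although $T$ sweeps compute it with one stored vector. A version for tridiagonal steps is also given. Secondly, we show that dissipation changes the answer. For firmly nonexpansive steps, which include backward Euler steps of arbitrary time-dependent accretive operators, $O(\sqrt{T\log(1/\varepsilon)})$ forward sweeps and $O(nT)$ stored numbers give an adjoint product to absolute error $\varepsilon\le1/4$. The steps within each sweep can be processed in parallel. For dense steps, $\varepsilon\ge e^{-T}$ and $S\le n^2/(48T^3)$, this number of sweeps is optimal up to a constant factor. Thirdly, for dense steps, $T\ge3$ and $S\le10^{-5}n^2/v^5$, no algorithm that visits each step $v$ times improves the worst-case error of Chebyshev iteration for a Levenberg–Marquardt update by more than a factor of four.

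## 1. Introduction

Randomized methods for low-rank approximation are commonly compared by their number of views, that is, by how many times they multiply a matrix or its transpose with a block of vectors [3, 10, 26]. For the Jacobian $J$ of a transient simulation, a view is itself a long computation. A product with $J$ sweeps forward through the time steps, and a product with $J^*$ sweeps backward. During a sweep the simulator holds the matrices of the current step, and it is free to transpose them, factorize them or store information about them.

Access of this kind can be worth much more than one view. One pass over the rows of a matrix gives two views [29]. Price and Xun [22] showed that one such pass with nearly linear memory finds the dominant singular vector at a polylogarithmic spectral ratio, where linear sketches need a polynomial one. Lower bounds that count matrix–vector products therefore do not settle what sweeps can do. The present study gives bounds that hold for every use of the time steps, subject only to a limit on memory and a fixed order of visits.

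### 1.1. Motivation

Bjarkason [3] developed low-rank methods for any budget of views in order to invert reservoir models. That study points out three obstacles. Adjoint runs need more memory than direct runs (Sect. 4.2.1). Each kind of run is tied to one direction of time (Sect. 6.1). The shortcut that gives two views per pass for rows is unavailable for these Jacobians (Sect. 6.7).

These remarks concern known methods, and they leave two questions open. How many forward sweeps does it take to replace one backward sweep? Can a sweep be made to do the work of two views?

The first question also arises in online training of recurrent networks. There, exact forward differentiation [28] stores a full sensitivity matrix, and low-memory substitutes [25] are noisy.

### 1.2. Contributions and outline of the paper

Section 2 defines the model and Section 3 reviews the standard methods. Section 4 presents a lower bound for pushing a vector through a chain of random rotations, valid for any fixed schedule of visits (Theorem 4.1). It follows that, for dense orthogonal steps and memory well below $n^2/T^3$, an adjoint product needs exactly $T$ forward sweeps (Theorem 4.2).

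The closest lower bounds are of two kinds. Bounds for algorithms without a transpose [4, 9] treat the whole matrix as a black box, and so do not allow individual steps to be transposed. Bounds for pointer chasing [8, 19] and stream reversal [5] allow arbitrary computation. However, pointer chasing corresponds to permutation matrices, so it cannot give a memory bound above $n\log n$ bits per step. Theorem 4.1 gives quadratic bounds and applies to approximate answers. Its proof follows the round elimination pattern of pointer chasing, but uses Marton's idea [13] of turning an entropy bound into a coupling.

Section 5 treats dissipative steps and shows that the best error after $v$ forward sweeps decays like $\exp(-\Theta(v^2/T))$, within the stated ranges of $v$ and memory (Theorems 5.1 and 5.2). When all steps equal one symmetric matrix, this rate is familiar from polynomial approximation of $x^T$ [18, 23]. Here the steps need not be equal, symmetric or commuting.

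The algorithm is a Peaceman–Rachford splitting [12, 21] of the space–time system, with exponential weights as in waveform relaxation [15]. Square-root rates for such splittings are known [2, 6]. As far as we know, the resulting bound for time stepping and its optimality are new. Unlike the parallel-in-time methods of [11, 17], the algorithm needs neither a coarse propagator nor spectral equivalence between the steps.

Section 6 considers Levenberg–Marquardt updates and shows that, for dense steps and limited memory, a sweep is worth only one view (Theorem 6.1). The proofs are in the appendices.

## 2. Preliminaries

All matrices are real and $X^*$ is the transpose of $X$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_{\mathrm F}$. Logarithms are natural unless a base is shown.

A linear, or linearized, simulation with parameters $m$, states $x_t\in\mathbb R^n$ and observations $d_t$ is given by

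$$x_0=B_0m,\qquad x_t=A_tx_{t-1}+B_tm,\qquad d_t=C_tx_t,\qquad t=1,\dots,T. \tag{2.1}$$

Its Jacobian $J$ maps $m$ to $(d_1,\dots,d_T)$. Step $t$ holds $A_t$, $B_t$ and $C_t$, and step 1 also holds $B_0$. With $P=A_T\cdots A_1$, the basic *adjoint product* is

$$P^*y=A_1^*\cdots A_T^*\,y, \tag{2.2}$$

where $y$ is a known unit vector. This is $J^*$ for the simulation whose parameter is the initial state and whose only observation is $y^*x_T$.

An *algorithm with $S$ bits of memory* has a schedule of visits $t_1,\dots,t_K$, fixed in advance. At visit $k$ it computes an $S$-bit string

$$M_k=g_k(M_{k-1},\ \text{matrices of step }t_k),$$

starting from a fixed $M_0$. Its output is a function of $M_K$. All these functions are arbitrary measurable maps, and they may depend on $y$ and on free random bits. Time and workspace within a visit are unlimited.

A *forward sweep* is the schedule $1,\dots,T$, and a *backward sweep* is its reverse. The lower bounds are proved for random simulations, so they also bound the worst-case mean-square error.

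## 3. Standard ways of forming an adjoint view

One backward sweep evaluates (2.2) while storing one vector. Checkpointing [7] supplies the steps in that order by restarting the simulation from saved states. When the steps are available only in forward order, there are three standard options.

1. (*Recomputation*) Apply $A_T^*$ in the first sweep, $A_{T-1}^*$ in the second, and so on. This takes $T$ sweeps and stores $n$ numbers.
2. (*Forward mode*) Propagate $s$ coordinate vectors per sweep. After $v\le n/s$ sweeps, $vs$ entries of $P^*y$ are known. With randomly chosen coordinates the relative mean-square error is $1-vs/n$, and $(s+1)n$ numbers are stored.
3. (*Storage*) Keep all the steps. For tridiagonal steps this takes one sweep and $O(nT)$ numbers.

For steps of norm at most one, rounding errors simply add up. Thus $O(\log(nT/\varepsilon))$ bits per number suffice for error $\varepsilon$.

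## 4. Sweeps through general time steps

### 4.1. Chains of random rotations

Let $b\ge6$ divide $n$. Let $\mathbb G$ be the group of $n\times n$ block-diagonal matrices whose $n/b$ blocks lie in $SO(b)$. A *chain* consists of independent Haar-distributed *links* $Q_1,\dots,Q_\ell\in\mathbb G$ and the vectors

$$z_i=Q_iz_{i-1},$$

where $z_0$ is a known unit vector whose blocks have equal norms. Link $i$ is held by step $o(i)$, and we assume $o(i)\ne o(i-1)$. A step may hold several links. Its matrices are a fixed function of the links that it holds.

Set $k_0=0$. Let $k_i$ be the first $k>k_{i-1}$ with $t_k=o(i)$, and let $k_i=K+1$ if there is none. We say that link $i$ is *passed* if $k_i\le K$. Let $r_i$ be the number of visits to step $o(i)$ before visit $k_i$.

If link $i$ is passed, then $z_i$ can be found by carrying one vector along the schedule. The following theorem shows that, otherwise, little can be learned about $z_i$ without a large memory.

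**Theorem 4.1 (Chain bound).** *Suppose that link $i$ is not passed, and set*

$$w=\frac{3}{\sqrt{nb}}\sum_{j=1}^{i}\sqrt{r_jS}.$$

*Then the output $\hat z$ of any algorithm with $S$ bits of memory satisfies*

$$\mathbb E\|z_i-\hat z\|^2\ge1-w^2.$$

*If $\hat z$ is a unit vector, then also $\big(\mathbb E\langle\hat z,z_i\rangle^2\big)^{1/2}\le n^{-1/2}+w$.*

A proof is given in Appendix A. The idea is to replace each link, just before it is passed, by a nearby rotation about which the algorithm knows nothing. The vector entering the link is still essentially unknown at that moment, so it meets the difference between the two rotations in a random direction.

### 4.2. Adjoint products from forward sweeps

**Theorem 4.2 (Forward sweeps).** *Let $v\ge1$ and let $b\ge6$ divide $n$. Suppose that either*

*(a) $b=n$ and $T\ge v+1$, or*

*(b) $T\ge2b(v+1)$.*

*Then there are a unit vector $y$ and random orthogonal steps, which are tridiagonal in case (b), such that any algorithm with $v$ forward sweeps and $S$ bits of memory has*

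$$\mathbb E\|P^*y-\hat z\|^2\ge1-\frac{9v^3S}{nb}.$$

The proof is in Appendix C.1. Case (a) gives a sharp threshold. For $S\ll n^2/T^3$, even $T-1$ sweeps do hardly better than returning zero, while $T$ sweeps give the answer. For fixed $v$, forward mode shows that the dependence on $S/n^2$ is correct up to the word length.

Case (b) shows that the obstacle is also present for sparse steps. For any $n\ge6$ and $T\ge12(v+1)$, take

$$b=\min\{n,\lfloor T/(2v+2)\rfloor\}$$

and use only the first $b\lfloor n/b\rfloor$ coordinates. A mean-square error of $1/2$ then requires $S\ge nb/(36v^3)$. For fixed $v$ this is $\Omega(n\min\{n,T\})$. So the better of forward mode and storage is optimal, again up to the word length.

### 4.3. Consequences for low-rank approximation

The Jacobian $J=y^*P$ in Theorem 4.2 has rank one and norm one. A 1-view method [3, 26], which uses one sweep in each direction, recovers it exactly with probability one.

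With forward sweeps alone, the theorem bounds the error of every approximation of $J$ from below. The second part of Theorem 4.1 similarly rules out finding its right singular vector up to sign. Reversing time and transposing gives the same conclusions for backward sweeps and the left singular vector. Hence, with small memory and fewer than $T$ sweeps, neither half of a 1-view method can be dropped.

## 5. Sweeps through dissipative time steps

We call a step *dissipative* if it is firmly nonexpansive, that is,

$$\|A_tx\|^2\le\langle A_tx,x\rangle\quad\text{for all }x. \tag{5.1}$$

This is equivalent to $\|2A_t-I\|\le1$, so $A_t^*$ is then dissipative as well. Every backward Euler step

$$A_t=(I+\Delta t\,D_t)^{-1},\qquad D_t+D_t^*\succeq0,$$

satisfies (5.1). No restriction is placed on the stiffness of $D_t$, on its skew part, or on how it varies in time.

By contrast, almost every rotation is a Crank–Nicolson step for a skew-symmetric $D_t$. Theorem 4.2(a) therefore applies to that scheme.

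### 5.1. A splitting algorithm

We consider the recurrence

$$x_0=f_0,\qquad x_t=A_tx_{t-1}+f_t. \tag{5.2}$$

The adjoint recurrence has the same form after reversing time and transposing the steps. Write $x=(x_0,\dots,x_T)$, and let $Z$ be the shift defined by $(Zx)_0=0$ and $(Zx)_t=x_{t-1}$.

> **Algorithm 5.1** Time stepping by space–time splitting.
>
> **INPUT:** Dissipative steps $A_1,\dots,A_T$, sources $f_0,\dots,f_T$, and an integer $v\ge1$.
>
> **RETURNS:** An approximate solution $\hat x$ of (5.2).
>
> 1. Set $\kappa=v/T$, $c=e^{-\kappa}$, $\theta=1/\cosh\kappa$, $A_0=0$ and $u=0$.
> 2. Repeat $v$ times:
>    - (a) $a=c^{-1}(Z-cI)(I-cZ)^{-1}u$.
>    - (b) For each $t=0,\dots,T$, set $u_t=(1-c^2)(I-c\theta A_t)^{-1}(a_t+\theta^tf_t)-a_t$.
> 3. Return $\hat x_t=\theta^{-t}\big[(I-cZ)^{-1}u\big]_t$.

Line 2(a) is a recurrence with scalar coefficients and does not use the steps. The tasks in Line 2(b) are independent. Each iteration can therefore be done in one sweep of either direction, or in parallel over time. For backward Euler,

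$$(I-c\theta A_t)^{-1}=I+c\theta\big((1-c\theta)I+\Delta t\,D_t\big)^{-1},$$

so each task is one implicit solve with an enlarged time step.

### 5.2. Accuracy of Algorithm 5.1

Let $\mathcal B$ be the matrix that stacks $B_0,\dots,B_T$, and let $\mathcal C$ map $x$ to $(C_1x_1,\dots,C_Tx_T)$.

**Theorem 5.1 (Upper bound for dissipative steps).** *Let all steps be dissipative, let $v\ge1$, and set $\eta=(1+2T/v)\,e^{-v^2/(2T)}$.*

*(a) In exact arithmetic, Algorithm 5.1 gives $\|x-\hat x\|\le\eta\|x\|$.*

*(b) There is a matrix $\tilde J$ with*

$$\|J-\tilde J\|\le(T+1)\,\eta\,\|\mathcal C\|\,\|\mathcal B\|$$

*such that a product with $\tilde J$ or $\tilde J^*$ takes $v+1$ sweeps of any direction in exact arithmetic. It stores $O(nT)$ numbers besides its input and output.*

*(c) For $v\le T$, the adjoint product (2.2) can be computed with error at most $7e^{-v^2/(4T)}$ using $v$ forward sweeps and $O\big(nT(\log(2nT)+v^2/T)\big)$ bits of memory.*

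The proof is in Appendix B. By part (b), every view-based algorithm in [3] can be applied unchanged to $\tilde J$ using forward sweeps only. Its error for $J$ exceeds its error for $\tilde J$ by at most $\|J-\tilde J\|$ in the spectral norm.

With one processor per step, the sequential cost of a view falls from $T$ solves to $O(\sqrt{T\log(T/\varepsilon)})$ solves, for error $\varepsilon\|\mathcal C\|\|\mathcal B\|$. The total number of solves grows by the factor $v$.

### 5.3. Optimality

**Theorem 5.2 (Lower bound for dissipative steps).** *Let $n\ge12$ be even, $v\ge1$ and $T\ge2(v+1)$. There are a unit vector $y$ and random dense steps, each an orthogonal projector, such that any algorithm with $v$ forward sweeps and $S\le n^2/(48v^3)$ bits of memory has*

$$\big(\mathbb E\|P^*y-\hat z\|^2\big)^{1/2}\ge\tfrac12\,8^{-(v+1)^2/T}.$$

The proof is in Appendix C.2. An orthogonal projector $\Pi$ is dissipative. Moreover, for $0<\tau<1$, the matrix $\Pi+\tau(I-\Pi)$ is a backward Euler step with symmetric $D_t\succeq0$. Making this replacement changes $P$ by at most $T\tau$. The bound therefore holds for such steps too, up to an arbitrarily small loss.

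**Corollary 5.3.** *Let $0<\varepsilon\le1/4$, let $n\ge12$ be even, and suppose that*

$$C\,nT\log(nT/\varepsilon)\le S\le\frac{n^2}{48T^3}$$

*for a sufficiently large absolute constant $C$. The least number of forward sweeps that gives (2.2) with root-mean-square error $\varepsilon$, for all dissipative steps, is*

$$\Theta\Big(\min\big\{T,\ \sqrt{T\log(1/\varepsilon)}\big\}\Big).$$

*Proof.* For the upper bound, use Theorem 5.1(c) with $v=\lceil2\sqrt{T\log(7/\varepsilon)}\rceil$ if this is at most $T$. Otherwise use recomputation.

For the lower bound, at least one sweep is needed. By Theorem 5.2, either $2(v+1)>T$ or

$$(v+1)^2\ge T\log_8\frac1{2\varepsilon}\ge\tfrac12T\log_8\frac1\varepsilon.\qquad\square$$

The range for $S$ is nonempty once $n$ exceeds a constant times $T^4\log(nT/\varepsilon)$.

## 6. Application: Levenberg–Marquardt updates

A Levenberg–Marquardt update solves

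$$(J^*J+\mu I)\,\delta=g, \tag{6.1}$$

where $\mu>0$ is the sum of the regularization and damping weights. Assume that $\|J\|\le1$ and that $g$ is given. Define

$$\rho=\big(\sqrt{1+\mu}-\sqrt\mu\big)^2,\qquad q=\lfloor v/2\rfloor+1 .$$

With $v$ alternating sweeps, $J^*J$ can be applied $q-1$ times. Chebyshev iteration then attains error at most $2\rho^q\|\delta\|$. This rate is known to be optimal for black-box products [16]. The next theorem shows that full access to the steps does not improve it.

**Theorem 6.1.** *Let $v\ge1$, $T\ge3$, $n\ge24v$ and $\mu>0$. There are a fixed $g$ and a random simulation with dense orthogonal steps, for which $\|J\|\le1$ and $\|\delta\|$ is nonrandom, with the following property. Any algorithm that visits each step at most $v$ times, in any fixed order, and has $S\le10^{-5}n^2/v^5$ bits of memory satisfies*

$$\big(\mathbb E\|\delta-\hat\delta\|^2\big)^{1/2}\ge\tfrac12\rho^q\|\delta\|.$$

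The proof is in Appendix C.3. For a matrix stored by rows, $J^*J$ can be applied in one pass, which doubles the exponent. Theorem 6.1 shows that this gain is impossible for time-stepping Jacobians in general, already with three steps. This confirms the remark in [3, Sect. 6.7] for all algorithms within the memory limit.

## 7. Conclusions

For dense steps and suitably limited memory, we have determined how many forward sweeps replace one backward sweep. The number is $T$ for orthogonal steps and of order $\min\{T,\sqrt{T\log(1/\varepsilon)}\}$ for dissipative steps. The algorithm for the second case is also parallel in time. For Levenberg–Marquardt updates with dense steps and limited memory, alternating direct and adjoint sweeps attain the optimal worst-case error up to a factor of four.

Several questions remain open.

- For mean-square error $1/2$ and $v<T$ sweeps, the required memory lies between order $n^2/v^3$ bits and about $n^2/v$ numbers. We have not closed this gap.
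- Only Theorem 4.2(b) gives a lower bound for sparse steps.
- We have not shown that the low-rank error rates in [3] are optimal for alternating sweeps.
- Condition (5.1) must hold in one inner product for all steps, and whether a given reservoir model satisfies it has to be checked separately. No numerical experiments are reported here.

## Appendix A. Proof of Theorem 4.1

We use the following transportation inequality. If a probability measure $\pi$ on $\mathbb G$ has relative entropy $D(\pi)$ with respect to Haar measure, then there is a coupling of $Q\sim\pi$ with a Haar-distributed $Q^\circ$ such that

$$\mathbb E\|Q-Q^\circ\|_{\mathrm F}^2\le\frac{8D(\pi)}{b-2}. \tag{A.1}$$

Indeed, $SO(b)$ has Ricci curvature $(b-2)/4$ in the metric induced by the Frobenius inner product [14], and so does the product $\mathbb G$. The Bakry–Émery and Otto–Villani theorems [20] then give (A.1) for the geodesic distance, which dominates the Frobenius distance. Optimal couplings can be chosen measurably in $\pi$ [27, Cor. 5.22].

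*Proof of Theorem 4.1.* We condition on the random bits, so the algorithm is deterministic. Write $H_k=(M_1,\dots,M_k)$ for the history of its memory.

*Product structure.* Fix a value $h$ of $H_k$. The event $H_k=h$ says that each visit produces the recorded output from the recorded input. It is therefore an intersection, over the steps $t$, of events $E_t(h)$ that involve only the links held by step $t$. Also, $E_t(h)$ depends only on the inputs and outputs of the visits to step $t$.

Consequently, given $H_k$, the collections of links held by different steps are independent. This remains true after conditioning on the values of some of the links.

*Coupling.* Let $\xi_1,\xi_2,\dots$ be uniform random variables, independent of each other and of the links. Define

$$\mathcal F_j=\sigma\big(H_{k_j-1},\,Q_1,\dots,Q_{j-1},\,\xi_1,\dots,\xi_{j-1}\big).$$

These $\sigma$-algebras increase with $j$. Let $\pi_j$ be the conditional law of $Q_j$ given $\mathcal F_j$. By the product structure, $\pi_j$ is determined by $E_{o(j)}(H_{k_j-1})$ and by the earlier links held by step $o(j)$.

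For $j\ge2$, step $o(j)$ is not visited at any time $k$ with $k_{j-1}\le k<k_j$, and it does not hold $Q_{j-1}$. Hence

$$\pi_j\text{ is }\mathcal F_{j-1}\text{-measurable}. \tag{A.2}$$

Choose $Q_j^\circ$ as a function of $(\pi_j,Q_j,\xi_j)$ so that, given $\mathcal F_j$, the pair $(Q_j,Q_j^\circ)$ is an optimal coupling of $\pi_j$ with Haar measure. Put $\Delta_j=Q_j-Q_j^\circ$.

The links are independent, so in terms of mutual information $I$ and entropy $\mathrm{Ent}$,

$$\mathbb E D(\pi_j)=I(Q_j;H_{k_j-1}\mid Q_{<j})\le I(Q_j;H_{k_j-1}\mid Q_{\ne j})\le \mathrm{Ent}(H_{k_j-1}\mid Q_{\ne j})\le r_jS\log2.$$

The last inequality holds because, given $Q_{\ne j}$, a memory state is determined by its predecessor except at the $r_j$ visits to step $o(j)$. Using (A.1) and $b\ge6$, we obtain

$$\mathbb E\|\Delta_j\|_{\mathrm F}^2\le\frac{8\log2}{b-2}\,r_jS\le\frac{9r_jS}{b}. \tag{A.3}$$

In particular $\Delta_1=0$, since $r_1=0$.

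*The comparison chain.* Set $z_0^\circ=z_0$ and $z_j^\circ=Q_j^\circ z_{j-1}^\circ$. By induction, $z_{j-1}^\circ$ is $\mathcal F_j$-measurable and its blocks have equal norms. Since $Q_j^\circ$ is Haar distributed given $\mathcal F_j$, the blocks of $z_j^\circ$ are conditionally independent and uniform on spheres. Thus

$$\mathbb E[z_j^\circ\mid\mathcal F_j]=0,\qquad\mathbb E[z_j^\circ z_j^{\circ*}\mid\mathcal F_j]=I/n. \tag{A.4}$$

Let $j\ge2$ and condition on $\mathcal F_{j-1}$. The pairs $(Q_{j-1},\xi_{j-1})$ and $(Q_j,\xi_j)$ are then independent, because the two links are held by different steps. The vector $z_{j-1}^\circ$ is a function of the first pair. By (A.2), $\Delta_j$ is a function of the second pair. So (A.3) and (A.4) give

$$\mathbb E\|\Delta_jz_{j-1}^\circ\|^2=\frac1n\,\mathbb E\|\Delta_j\|_{\mathrm F}^2\le\frac{9r_jS}{nb}.$$

Now

$$z_j-z_j^\circ=Q_j(z_{j-1}-z_{j-1}^\circ)+\Delta_jz_{j-1}^\circ,$$

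and $Q_j$ is an isometry. The triangle inequality in $L^2$ gives $(\mathbb E\|z_i-z_i^\circ\|^2)^{1/2}\le w$.

*Conclusion.* Link $i$ is not passed, so $\mathcal F_i$ contains the whole history $H_K$. By (A.4),

$$\mathbb E[z_i\mid H_K]=\mathbb E[z_i-z_i^\circ\mid H_K].$$

The conditional mean is the best estimate in mean square. Therefore

$$\mathbb E\|z_i-\hat z\|^2\ge1-\mathbb E\big\|\mathbb E[z_i\mid H_K]\big\|^2\ge1-w^2.$$

If $\hat z$ is a unit vector, (A.4) gives $\mathbb E\langle\hat z,z_i^\circ\rangle^2=1/n$, and the second claim follows from the triangle inequality. $\square$

## Appendix B. Proof of Theorem 5.1

### B.1. Parts (a) and (b)

Define

$$\mathcal A=\operatorname{diag}(0,A_1,\dots,A_T),\qquad N=\theta\mathcal A,\qquad W=\operatorname{diag}(\theta^tI)_{t=0}^T.$$

The recurrence (5.2) is equivalent to $(I-NZ)Wx=Wf$. Expanding the products shows that

$$(I-cN)(I-cZ)-(N-cI)(Z-cI)=(1-c^2)(I-NZ).$$

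Hence $u^\star=(I-cZ)Wx$ satisfies $u^\star=RFu^\star+h$, where

$$R=(I-cN)^{-1}(N-cI),\qquad F=(Z-cI)(I-cZ)^{-1},\qquad h=(1-c^2)(I-cN)^{-1}Wf.$$

The inverses exist because $\|N\|\le1$ and $\|Z\|\le1$. Since $cR=(1-c^2)(I-cN)^{-1}-I$, Line 2 of Algorithm 5.1 is the iteration $u\leftarrow RFu+h$.

For any vector $a$,

$$\|(I-cZ)a\|^2-\|(Z-cI)a\|^2=(1-c^2)\big(\|a\|^2-\|Za\|^2\big)\ge0.$$

Using $(1+c^2)\theta=2c$ and (5.1), we also have

$$c^2\|(I-cN)a\|^2-\|(N-cI)a\|^2=2c\theta(1-c^2)\big(\langle\mathcal Aa,a\rangle-\|\mathcal Aa\|^2\big)\ge0.$$

The two factors of $R$ commute, so these inequalities give $\|F\|\le1$ and $\|R\|\le c$.

After $v$ iterations from zero, $\|u^\star-u\|\le c^v\|u^\star\|$. Since $\cosh\kappa\le e^{\kappa^2/2}$ and $\kappa=v/T$, it follows that

$$\|x-\hat x\|\le\frac{\theta^{-T}c^v}{1-c}\,\|u^\star\|\le\frac{e^{-v^2/(2T)}}{1-c}\,\|u^\star\|. \tag{B.1}$$

Finally, $\|u^\star\|\le(1+c)\|x\|$ and

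$$\frac{1+c}{1-c}=\coth(\kappa/2)\le1+\frac2\kappa.$$

This proves (a).

For (b), write $J=\mathcal CG\mathcal B$ with $G=(I-\mathcal AZ)^{-1}$. As $(\mathcal AZ)^{T+1}=0$, we have $\|G\|\le T+1$. The algorithm applies the matrix

$$\tilde G=(1-c^2)\,W^{-1}(I-cZ)^{-1}\sum_{j=0}^{v-1}(RF)^j\,(I-cN)^{-1}W,$$

and (a) gives $\|G-\tilde G\|\le\eta\|G\|$. Set $\tilde J=\mathcal C\tilde G\mathcal B$.

A product with $\tilde J$ uses one sweep for $(I-cN)^{-1}W\mathcal B$, then $v-1$ sweeps for $R$, and one for $\mathcal C$. A product with $\tilde J^*$ applies the transposed factors in the opposite order and uses the same number of sweeps. Each factor that involves the steps acts on them separately, so the direction of the sweeps is irrelevant.

### B.2. Part (c)

If $v<\sqrt T$, return zero. The error is then at most $1<7e^{-1/4}$. So assume that $v\ge\sqrt T$.

Apply Algorithm 5.1 to the $2T$ dissipative steps

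$$A_T^*,\ \dots,\ A_1^*,\ I,\ \dots,\ I,$$

with $f=(y,0,\dots,0)$. Now $\kappa=v/(2T)$, and the exact solution has $x_t=P^*y$ for $t\ge T$. Return the average $\hat z$ of $\hat x_{T+1},\dots,\hat x_{2T}$.

We need a better bound on $u^\star$. We have $u_0^\star=y$ and, for $t\ge1$,

$$u_t^\star=\theta^t(x_t-x_{t-1})+\theta^{t-1}(\theta-c)x_{t-1}.$$

Condition (5.1) gives $\|x_t-x_{t-1}\|^2\le\|x_{t-1}\|^2-\|x_t\|^2$. Therefore

$$\sum_t\|x_t-x_{t-1}\|^2\le1,\qquad\|x_t\|\le1.$$

Moreover, $\theta-c=c\tanh\kappa$ and $1-\theta^2=\tanh^2\kappa$. The sequence $(u_t^\star)_{t\ge1}$ thus has norm at most $1+c\le2$, so $\|u^\star\|\le\sqrt5$.

Apply (B.1) with horizon $2T$, together with $1/(1-c)\le1+1/\kappa$. This gives

$$\|P^*y-\hat z\|\le\frac{\|x-\hat x\|}{\sqrt T}\le\Big(\frac1{\sqrt T}+\frac{2\sqrt T}{v}\Big)\sqrt5\,e^{-v^2/(4T)}\le3\sqrt5\,e^{-v^2/(4T)}.$$

It remains to count bits. Only one array of $2T+1$ vectors is carried between visits. Round its entries to multiples of $\tau$ after Lines 2(a) and 2(b). Since $\|cR\|\le1$ and $\|RF\|\le1$, this changes the final $u$ by at most $2v\tau\sqrt{3nT}$.

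Choose $\tau$ to make this equal to $c^v/20$. The constant $3\sqrt5$ then becomes $3(\sqrt5+1/20)<7$. For $v\le T$ we have $c\ge e^{-1/2}$, so all stored entries are bounded by an absolute constant. Each needs

$$O(\log(1/\tau))=O\big(\log(2nT)+v^2/T\big)$$

bits. $\square$

## Appendix C. The hard simulations

Within a forward sweep, the visits to a group of consecutive steps can be composed into a single visit. Theorem 4.1 may therefore be applied with groups in place of steps.

### C.1. Proof of Theorem 4.2

Take a chain with $v+1$ links and set $y=z_0$. Form $v+1$ consecutive groups of steps. Let group $v+2-i$ hold link $i$, and let the product of its steps be $Q_i^*$. All remaining steps are identities. Then $P^*y=z_{v+1}$.

In case (a), each group is one step. In case (b), we use that every matrix in $SO(b)$ is a product of $2b-3$ layers of disjoint rotations of adjacent coordinates. This follows from the Sameh–Kuck ordering of Givens QR factorization [24], with pivots chosen positive. Doing this in all blocks at once writes $Q_i^*$ as a product of fewer than $2b$ tridiagonal orthogonal steps.

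The links appear in reverse order. So link $i\le v$ is passed in sweep $i$, link $v+1$ is never passed, and $r_i=i-1$. Theorem 4.1 applies with

$$w=3\sqrt{\frac S{nb}}\,\sum_{j=1}^v\sqrt j\le3\sqrt{\frac{v^3S}{nb}}.\qquad\square$$

### C.2. Proof of Theorem 5.2

We imitate each rotation by a slowly turning sequence of projectors. This device is familiar from the quantum Zeno effect [1].

Take a chain with $\ell=v+1$ links in $SO(n/2)$, and let $r=\lfloor T/\ell\rfloor\ge2$. For an odd link $i$, define the isometries

$$V_j=\begin{bmatrix}\cos\phi_j\,I\\ \sin\phi_j\,Q_i\end{bmatrix},\qquad\phi_j=\frac{j\pi}{2r},\qquad j=0,\dots,r.$$

For an even link, exchange the two block rows. In both cases $V_j^*V_{j-1}=\cos(\pi/(2r))\,I$. Hence the projectors $\Pi_j=V_jV_j^*$ satisfy

$$\Pi_r\cdots\Pi_1V_0=\cos^r\!\big(\pi/(2r)\big)\,V_r.$$

So these $r$ steps move a vector to the other half of the state, apply $Q_i$, and shrink it by a known factor.

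Let group $v+2-i$ consist of the steps $\Pi_r,\dots,\Pi_1$ of link $i$, in this time order. Pad with identities and set $y=(z_0,0)$. Then one half of $P^*y$ equals $\alpha z_\ell$, where

$$\alpha=\cos^{\ell r}\!\big(\pi/(2r)\big).$$

The function $-\phi^{-2}\log\cos\phi$ is increasing on $(0,\pi/2)$. Comparing with $\phi=\pi/4$ gives $-\log\cos(\pi/(2r))\le2\log2/r^2$. Since $r\ge2T/(3\ell)$,

$$\alpha\ge4^{-\ell/r}\ge8^{-\ell^2/T}.$$

As in Appendix C.1, but in dimension $n/2$, we have $w^2\le36v^3S/n^2\le3/4$. By Theorem 4.1, the root-mean-square error is at least $\alpha\sqrt{1-w^2}\ge\alpha/2$. $\square$

### C.3. Proof of Theorem 6.1

Note that $q\le v\le2q-1$. Split the state into $L=4q-2$ blocks of size $n_0=\lfloor n/L\rfloor$, and leave any other coordinates unused. Then $n_0\ge6$ and $n_0\ge n/(8v)$.

Take a chain with $2L$ links in $SO(n_0)$. The first three steps are block diagonal and all others are identities. On block $j$ they act as

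$$(A_1,A_2,A_3)=\begin{cases}(I,\ Q_{2j-1},\ Q_{2j}),&j\text{ odd},\\ (Q_{2j}^*,\ Q_{2j-1}^*,\ I),&j\text{ even}.\end{cases}$$

Let $P_j$ denote the product $A_3A_2A_1$ on block $j$. The links are held by steps $2,3,2,1,2,3,2,1,\dots$. Every odd link is held by step 2, which is visited at most $v$ times. Hence no link with index above $2v$ is passed.

The parameter is $m=(m_0,\dots,m_{2q-1})$ with $m_i\in\mathbb R^{n_0}$. Choose fixed matrices $B_0$ and $C_T$, with all other $B_t$ and $C_t$ zero, so that

$$(Jm)_i=\tfrac12\big(P_{2i-1}m_{i-1}-P_{2i}m_i\big),\qquad i=1,\dots,2q-1.$$

Let $O_i=Q_{4i}\cdots Q_1$ and $O_0=I$. Then $P_{2i}O_i=P_{2i-1}O_{i-1}$. The orthogonal change of variables $m_i=O_im_i'$ therefore turns $J^*J$ into $\frac14\Lambda\otimes I$, where $\Lambda$ is the Laplacian of a path with $2q$ vertices. In particular, $\|J\|\le1$.

Take $g=(z_0,0,\dots,0)$. The solution of (6.1) is $\delta_i=\beta_iz_{4i}$, where the scalars $\beta_i$ solve

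$$\big(\tfrac14\Lambda+\mu I\big)\beta=(1,0,\dots,0)^*.$$

Solving this three-term recurrence gives

$$\beta_i\propto\cosh\big((2q-\tfrac12-i)\omega\big),\qquad\cosh\omega=1+2\mu,\qquad e^{-\omega}=\rho.$$

So $\beta_{i-q}\le\rho^{-q}\beta_i$ for $q\le i<2q$. It follows that

$$\sum_{i\ge q}\beta_i^2\ge\frac{\|\delta\|^2}{1+\rho^{-2q}}\ge\tfrac12\rho^{2q}\|\delta\|^2.$$

For $i\ge q$, link $4i$ is not passed, because $4i>2v$. There are at most $8v$ links and each has $r_j\le v$. Theorem 4.1 in dimension $n_0$ thus applies with

$$w\le\frac{24v\sqrt{vS}}{n_0}\le\frac{192\,v^{5/2}\sqrt S}{n},$$

so $w^2\le1/2$. Summing over the blocks $i\ge q$ gives

$$\mathbb E\|\delta-\hat\delta\|^2\ge\tfrac14\rho^{2q}\|\delta\|^2.\qquad\square$$
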